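# The Exact Trade-off in Adaptive Stochastic Gradient-Based Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The SCSG method of Lei and Jordan minimizes a convex finite sum knowing only its smoothness constant. They asked for the best complexity available to such methods. We answer this question, up to constant factors, for budgets below a constant fraction of one pass over the data. No single method is best. There is instead a one-parameter family of methods, one of which matches the scale-free guarantee of any given nontrivial algorithm, simultaneously at all initial distances, noise levels and condition numbers $\kappa\ge4$. One member improves all four terms of the SCSG bound. It keeps the rate $D^2/\epsilon^2$ for general convex problems, and it replaces $\kappa^2(D_x/\kappa\epsilon)^{2\xi}+D_H^2/\epsilon^2$ by $\kappa^2+\kappa\log(D_x/\kappa\epsilon)+\kappa D_H/\epsilon$, with no hidden logarithms. Given the first rate, all three new terms are necessary. In particular, the rate conjectured by Lei and Jordan is unattainable. The upper bounds cover composite objectives and general norms.

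**Key words.** adaptivity, finite-sum optimization, variance reduction, stepsize annealing, oracle lower bounds

## 1. Introduction

The fastest stochastic gradient methods are tuned with quantities that their users rarely know: the distance to a solution, the gradient noise there, and the curvature of the objective. This paper determines what is lost by doing without them in the problem

$$\min_{x\in\mathcal X}F(x)=f(x)+\psi(x),\qquad f=\frac1n\sum_{i=1}^nf_i, \tag{1.1}$$

where each $f_i$ is convex and $L$-smooth and $\psi$ is convex.

Stochastic gradient descent (SGD) shows the difficulty. Let $D_x$ measure the initial distance and $D_H$ the gradient variance at the optimum. After $N$ steps of size proportional to $\tau/(NL)$, the averaged iterate has error $O(D_x/\tau+\tau D_H/N)$. The choice $\tau=\sqrt N$ is safe on every convex problem, but it wastes any strong convexity that is present. The choice $\tau=N$ forgets the starting point quickly, but it does not remove the noise.

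Lei and Jordan [17] proved that their stochastically controlled stochastic gradient (SCSG) method, given only $L$, has complexity

$$\tilde O\Big(\min\Big\{\frac{D^2}{\epsilon^2},\ \ \kappa^2\Big(\frac{D_x}{\kappa\epsilon}\Big)_*^{2\xi}+\frac{D_H^2}{\epsilon^2},\ \ n+\frac D\epsilon,\ \ n+\tilde\kappa\Big(\frac{D}{\tilde\kappa\epsilon}\Big)_*^{\xi}\Big\}\Big). \tag{1.2}$$

Here $D=\max\{D_x,D_H\}$, $\kappa$ is the condition number, $\tilde\kappa=\sqrt n+\kappa$, $(a)_*=\max\{a,1\}$, and $\xi\in(0,1)$ is fixed. They asked for lower bounds that apply to adaptive methods, and they conjectured a faster optimal rate.

Adaptation to unknown curvature is possible by several other routes, including multistage schemes [3, 13] and exponentially decaying stepsizes [22]. These lose logarithmic factors. Variance reduction gives sharp noise terms when it is tuned for a strongly convex problem [8, 12, 15]. Recent parameter-free methods [11, 25] also address unknown smoothness, but their bounds involve the noise away from the optimum.

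For budgets of many passes, Katyusha [1] introduced direct acceleration. VRADA [21] attains $O(n\log\log n+\sqrt{nD_x/\epsilon})$, close to the lower bound of [23]. When $\kappa\ll n$ is known, a further factor $\log(n/\kappa)$ can be saved in the linear rate [9, 21].

On the negative side, rare large gradients prevent a tuning-free method from matching tuned SGD on unbounded convex problems [4, 6, 14]. These are the closest predecessors of our lower bound. They do not describe which guarantees can hold together across different condition numbers.

We give such a description, which to our knowledge is the first. For $1\le\tau\le N$, let

$$\mathcal R_{N,\tau}(\kappa,D_x,D_H)=\begin{cases}\dfrac{D_x}{\kappa}\,e^{-N/\kappa}+\dfrac{\kappa D_H}{N},&\kappa\le\tau,\\[2ex] \dfrac{D_x}{\tau}+\dfrac{\tau D_H}{N},&\kappa>\tau.\end{cases} \tag{1.3}$$

For every $\tau$ we construct a method that has error $O(\mathcal R_{N,\tau})$ after $O(N)$ oracle calls. Conversely, the scale-free guarantee of any nontrivial algorithm with $N\le n/6$ calls is at least a constant times $\mathcal R_{6N,\tau}$, for some $\tau$ that does not depend on the problem. Taking $\tau=\sqrt N$ gives our improvement of (1.2).

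Section 2 fixes the setting and Section 3 describes the method. Section 4 contains the upper bounds and Section 5 the lower bounds. Appendix A treats budgets of many passes, where we mostly combine known techniques.

## 2. Notation, Assumptions and Definitions

We write $a\wedge b$ and $a\vee b$ for minimum and maximum, and $\lg t=\log_2(t\vee2)$. Let $\|\cdot\|$ be a norm on $\mathbb R^d$ with dual norm $\|\cdot\|_*$. Let $B_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$.

The set $\mathcal X$ is closed and convex, and $\psi:\mathcal X\to\mathbb R$ is convex and lower semicontinuous. We fix a minimizer $x^*$ of (1.1) and put $\Delta(x)=F(x)-F(x^*)$. We make three assumptions.

- **A1.** Each $f_i$ is differentiable, and $0\le B_{f_i}(x,y)\le\frac L2\|x-y\|^2$ on $\mathbb R^d$.
- **A2.** A given differentiable function $w$ satisfies $B_w(x,y)\ge\frac12\|x-y\|^2$ on $\mathcal X$. Independent centered random vectors satisfy $\mathbb E\|\sum_jZ_j\|_*^2\le C_G\sum_j\mathbb E\|Z_j\|_*^2$.
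- **A3.** For some $\mu\in[0,L]$, we have $\Delta(x)\ge\mu B_w(x^*,x)$ on $\mathcal X$.

Put $\kappa=L/\mu\in[1,\infty]$. For the starting point $x_{\rm in}\in\mathcal X$, define

$$D_x=2LB_w(x^*,x_{\rm in}),\qquad D_H=\frac1{nL}\sum_{i=1}^n\|\nabla f_i(x^*)-\nabla f(x^*)\|_*^2,\qquad D=D_x\vee D_H.$$

The *basic case* is $\mathcal X=\mathbb R^d$ and $\psi=0$, with the Euclidean norm, $w=\frac12\|\cdot\|^2$ and $C_G=1$. This is the setting of (1.2). Our general case corresponds to [17, Section 5] with a quadratic envelope function. The symbols $O(\cdot)$ and $\lesssim$ in our bounds hide factors that depend only on $C_G$.

We abbreviate $V(x)=B_w(x^*,x)$ and $Q(x)=B_f(x,x^*)$. The optimality of $x^*$ and A1–A3 give

$$Q\le\Delta,\qquad Q\le LV,\qquad LV\le\kappa\Delta\quad(\text{if }\kappa<\infty). \tag{2.1}$$

One oracle call returns $(f_i(x),\nabla f_i(x))$ for a chosen pair $(i,x)$. If $\hat x_N$ is the answer that an algorithm holds after $N$ calls, its complexity is

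$$\mathcal C(\epsilon)=\min\{N:\ \mathbb E\Delta(\hat x_{N'})\le\epsilon\text{ for all }N'\ge N\}.$$

Following [17], we call a method *$\epsilon$-independent* if it does not use $\epsilon$, and *almost universal* if $L$ is the only constant of the objective that it uses.

## 3. Annealed SCSG

The basic update is the mirror-proximal step

$$\mathrm{Step}(x,v,\eta)=\arg\min_{y\in\mathcal X}\{\eta\langle v,y\rangle+\eta\psi(y)+B_w(y,x)\}.$$

Every sampled index is uniform and independent of the past. We use two gradient estimators, each with a *bias* $e$ and a *noise level* $W$.

| Estimator | $v(x)$ | $e$ | $W$ |
|---|---|---|---|
| plain | $\nabla f_i(x)$ | $0$ | $D_H$ |
| anchored at $(\tilde x,g)$ | $\nabla f_i(x)-\nabla f_i(\tilde x)+g$ | $g-\nabla f(\tilde x)$ | $\Delta(\tilde x)$ |

**Epoch$(z,m,\theta;v)$.** Set $x_0=z$ and $x_k=\mathrm{Step}(x_{k-1},v(x_{k-1}),\theta/L)$ for $k=1,\dots,m$. Return the average of $x_1,\dots,x_m$ with weights proportional to $(1-\frac1{2m})^k$.

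**Anneal$(z,N;v)$**, for $N$ a power of two. For $j=0,\dots,\log_2N$, replace $z$ by $\mathrm{Epoch}(z,2^{8-j}N,2^{-8-j};v)$. Return $z$.

**Algorithm 1: Round$(N,\tau)$**, for $N$ a power of two and $1\le\tau\le N$.

1. Let $x=\mathrm{Epoch}(x_{\rm in},2^8N,2^{-8}\tau/N;\text{plain})$.
2. From $x_{\rm in}$, take $2^{10}N$ plain steps of size $2^{-8}/L$. Let $z$ be the last iterate.
3. Let $\tilde x=\mathrm{Anneal}(z,N;\text{plain})$.
4. Let $g$ be the mean of $N$ sampled gradients at $\tilde x$. Let $y=\mathrm{Anneal}(z,N;\text{anchored at }(\tilde x,g))$.
5. Let $\hat F$ be $\psi$ plus the mean of $2^9N$ sampled functions $f_i$. Return $y$ if
$$\hat F(y)+\frac{L}{18\tau}\|y-x\|^2\le\hat F(x),$$
and return $x$ otherwise.

**Algorithm 2: Annealed SCSG.** Report $x_{\rm in}$ initially. For $N=1,2,4,\dots$:

1. Run Round$(N,\sqrt N)$.
2. If $N\ge n$, also run Passes$(P)$ from Appendix A, where $P$ is the largest power of two not exceeding $N/n$. Keep the output with the smaller value of $F$.
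3. Report the resulting point.

A round makes at most $2^{12}N$ calls, and Passes$(P)$ makes $O(nP)$. Algorithm 2 is $\epsilon$-independent and almost universal, and it stores $O(1)$ vectors.

### 3.1. Two key ideas: annealing twice and validating with a margin

Halving the stepsize and the epoch length together is the schedule of Jain, Nagaraj and Netrapalli [10]; see [5] for the robustness of annealing to mistuning. In our setting, one annealed run multiplies the noise level by about $\sqrt{\kappa/N}$, although it does not know $\kappa$. Its output then serves as the anchor of a batch variance-reduced estimator, of the kind used in [8, 17]. The second run gains the same factor again. The product is the optimal $\kappa/N$, and no logarithm is lost.

The resulting point $y$ can be poor when $\kappa$ is large, while the cautious point $x$ is always acceptable. Line 5 accepts $y$ only if its estimated advantage is at least proportional to the squared distance between the two points. If $\kappa\le\tau$, a substantially better point has such an advantage, by A3. For every $\kappa$, the margin limits the damage from a wrong acceptance. Distance-dependent margins are also used for model selection with Lipschitz losses in [16]. Ours requires no bound on the gradients or on the noise.

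## 4. Convergence Analysis

Assumptions A1–A3 hold throughout this section. The proofs are in Section 4.5.

### 4.1. One-epoch analysis

Up to noise and bias, an epoch helps when it is long enough for the unknown curvature and does little harm otherwise.

**Theorem 4.1.** *Let $\theta\le1/32$ and $z^+=\mathrm{Epoch}(z,m,\theta;v)$. Then*

$$\mathbb E\Delta(z^+)\le e^{64\theta}\Big[\Big(\Delta(z)\wedge\frac{2LV(z)}{\theta m}\Big)+16\theta W+\frac{\theta m}{L}\|e\|_*^2\Big].$$

### 4.2. Multi-epoch analysis

**Theorem 4.2.** *Let $t=\kappa\wedge N$ and $z^+=\mathrm{Anneal}(z,N;v)$. Then*

$$\mathbb E\Delta(z^+)\le\frac{4LV(z)}N+3\sqrt{\frac tN}\,W+\frac{384\,t}{L}\|e\|_*^2.$$

**Theorem 4.3.** *The output $\hat x$ of Round$(N,\tau)$ satisfies $\mathbb E\Delta(\hat x)\lesssim\mathcal R_{N,\tau}(\kappa,D_x,D_H)$.*

### 4.3. Complexity analysis

**Theorem 4.4.** *Let $0<\epsilon\le D$, $\ell=\lg\frac{D_x}{\kappa\epsilon}$ and $\omega=\lg^2(\ell\wedge\frac\kappa n)$. Annealed SCSG has complexity $\mathcal C(\epsilon)=O(T_1\wedge T_2\wedge T_3\wedge T_4)$, where*

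$$T_1=\frac{D^2}{\epsilon^2},\qquad T_2=\kappa^2+\kappa\ell+\frac{\kappa D_H}{\epsilon},$$

$$T_3=n\lg\lg n+\sqrt{\frac{nD_x}{\epsilon}},\qquad T_4=n\lg\lg n+\Big(\frac{n}{\lg(n/\kappa)}+\omega\sqrt{n\kappa}\Big)\ell .$$

*If $\mu=0$, the terms $T_2$ and $T_4$ are read as infinite.*

**Remark 4.5.** One may run Algorithm 2 with $\tau=N^\beta$ for any $\beta\in(0,1)$. The same proof, with constants depending on $\beta$, replaces $T_1$ and $T_2$ by

$$\Big(\frac{D_x}\epsilon\Big)^{1/\beta}+\Big(\frac{D_H}\epsilon\Big)^{1/(1-\beta)}\qquad\text{and}\qquad\kappa^{1/\beta}+\kappa\ell+\frac{\kappa D_H}\epsilon .$$

For $\beta=1$ the second bound remains valid and the first is lost.

### 4.4. Discussion

#### 4.4.1. Less than one pass

The term $T_1$ is the first term of (1.2) without its logarithms. The term $T_2$ is at most a $\xi$-dependent multiple of the second term of (1.2), because $\kappa D_H/\epsilon\le\kappa^2+D_H^2/\epsilon^2$.

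The gain is polynomial. Fix $\kappa$ and let $n$ be large. On noisy problems the dependence on accuracy improves from $\epsilon^{-2}$ to $\epsilon^{-1}$. Under interpolation, where $D_H=0$, it improves from $\epsilon^{-2\xi}$ to $\log(1/\epsilon)$. Moreover, $\kappa^2$ is now an additive cost that multiplies no function of $\epsilon$.

#### 4.4.2. Many passes

The terms $T_3$ and $T_4$ are accelerated versions of the last two terms of (1.2). Apart from $\omega$, they are rates that VRADA [21] attains with $\mu$ known. The factor $\omega$ equals one for $\kappa\le2n$ and is at most a squared iterated logarithm. We do not prove that these two terms are optimal up to constants. The obstruction to acceleration in [2] concerns oblivious methods, and ours is not oblivious because it branches on function values.

#### 4.4.3. Composite problems

The composite bounds of [17] also depend on the initial gap $\Delta(x_{\rm in})$, which $D_x$ does not control when $\psi\ne0$. Theorem 4.4 does not involve this gap.

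### 4.5. Proofs

#### 4.5.1. Lemmas

We use two standard facts. The first is co-coercivity [18, Theorem 2.1.5]: under A1,

$$\|\nabla f_i(x)-\nabla f_i(y)\|_*^2\le2LB_{f_i}(x,y). \tag{4.1}$$

The second is the optimality condition for $x^+=\mathrm{Step}(x,v,\eta)$: for all $u\in\mathcal X$,

$$\eta\big(\langle v,x^+-u\rangle+\psi(x^+)-\psi(u)\big)\le B_w(u,x)-B_w(u,x^+)-\tfrac12\|x^+-x\|^2. \tag{4.2}$$

**Lemma 4.6.** *Both estimators have the form $v(x)=\nabla f(x)+e+\zeta$, where $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|_*^2\le16L(Q(x)+W)$.*

*Proof.* Let $\zeta_i(x)=\nabla f_i(x)-\nabla f(x)$. In any norm, centering multiplies a second moment by at most four. Hence (4.1) gives

$$\mathbb E_i\|\zeta_i(x)-\zeta_i(y)\|_*^2\le8LB_f(x,y). \tag{4.3}$$

For the plain estimator, $\zeta=[\zeta_i(x)-\zeta_i(x^*)]+\zeta_i(x^*)$. For the anchored one, $\zeta=[\zeta_i(x)-\zeta_i(x^*)]-[\zeta_i(\tilde x)-\zeta_i(x^*)]$. Now apply $\|a+b\|_*^2\le2\|a\|_*^2+2\|b\|_*^2$, (4.3) and (2.1). ∎

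**Lemma 4.7.** *Let $\eta=\theta/L$ with $\theta\le1/2$, and let $x^+=\mathrm{Step}(x,v(x),\eta)$. For fixed $x,u\in\mathcal X$,*

$$\mathbb E\Delta(x^+)-\Delta(u)\le\frac{B_w(u,x)-\mathbb EB_w(u,x^+)}\eta+16\theta(Q(x)+W)-\mathbb E\langle e,x^+-u\rangle .$$

*Proof.* By A1, $f(x^+)-f(u)\le\langle\nabla f(x),x^+-u\rangle+\frac L2\|x^+-x\|^2$. Together with (4.2), this gives, for any $\theta>0$,

$$\eta(\Delta(x^+)-\Delta(u))\le B_w(u,x)-B_w(u,x^+)-\tfrac{1-\theta}2\|x^+-x\|^2-\eta\langle e+\zeta,x^+-u\rangle. \tag{4.4}$$

We have $\mathbb E\langle\zeta,x-u\rangle=0$ and $-\eta\langle\zeta,x^+-x\rangle\le\frac14\|x^+-x\|^2+\eta^2\|\zeta\|_*^2$. Lemma 4.6 finishes the proof. ∎

**Lemma 4.8.** *The point $z$ in line 2 of Algorithm 1 satisfies $L\,\mathbb EV(z)\le e^{-N/\kappa}D_x+(\kappa\wedge N)D_H$.*

*Proof.* Let $\eta=2^{-8}/L$ and $\rho=\eta\mu/2=1/(512\kappa)$. Along the iterates of line 2, put $\Phi_k=\mathbb E[V(x_k)+\frac\eta{16}Q(x_k)]$. Lemma 4.7 with $u=x^*$ gives

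$$\mathbb E[V(x_k)+\eta\Delta(x_k)]\le\Phi_{k-1}+\tfrac\eta{16}D_H .$$

Since $\Delta\ge\frac\mu2V+\frac12Q$, the left side is at least $(1+\rho)\Phi_k$. By (2.1), $\Phi_0\le D_x/L$. For $m=2^{10}N$ we have $(1+\rho)^{-m}\le e^{-m\rho/2}=e^{-N/\kappa}$ and $\sum_{k=1}^m(1+\rho)^{-k}\le2^{10}(\kappa\wedge N)$. Unrolling the recursion proves the claim. ∎

The next lemma is the reason that one method can attain both branches of (1.3).

**Lemma 4.9.** *Fix $x,y\in\mathcal X$, and let $\hat x$ be the point selected in line 5 of Algorithm 1. Then*

$$\mathbb E\Delta(\hat x)\le2\Delta(x)+\frac\tau N\big(D_H+\Delta(y)\big). \tag{4.5}$$

*If $\kappa\le\tau$, then also*

$$\mathbb E\Delta(\hat x)\le4\Delta(y)+\frac\kappa ND_H+e^{-N/\kappa}\Delta(x). \tag{4.6}$$

*Proof.* Let $M=2^9N$ and $r=\|y-x\|$. We may assume $r>0$. Write

$$f_i(y)-f_i(x)=\langle\nabla f_i(x^*),y-x\rangle+U_i,\qquad U_i=B_{f_i}(y,x^*)-B_{f_i}(x,x^*).$$

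By convexity, $U_i$ lies between $\langle\nabla f_i(x)-\nabla f_i(x^*),y-x\rangle$ and $\langle\nabla f_i(y)-\nabla f_i(x^*),y-x\rangle$. So (4.1) and (2.1) give $\mathbb EU_i^2\le2Lr^2(\Delta(x)+\Delta(y))$.

Let $Z_1$ and $Z_2$ be the centered sample means of the linear part and of $U_i$. Then

$$\hat F(y)-\hat F(x)=\Delta(y)-\Delta(x)+Z_1+Z_2,$$

$$\mathbb EZ_1^2\le\frac{Lr^2D_H}M,\qquad\mathbb EZ_2^2\le\frac{2Lr^2(\Delta(x)+\Delta(y))}M .$$

*Proof of (4.5).* The claim is immediate if $\Delta(y)\le2\Delta(x)$. Otherwise, accepting $y$ forces

$$(Z_1+Z_2)^2\ge\Big(\frac{\Delta(y)}2+\frac{Lr^2}{18\tau}\Big)^2\ge\frac{Lr^2\Delta(y)}{9\tau}.$$

In this case $\mathbb E(Z_1+Z_2)^2\le2Lr^2(D_H+3\Delta(y))/M$. Markov's inequality gives

$$\Delta(y)\Pr(\hat x=y)\le\frac{18\tau}{M}\big(D_H+3\Delta(y)\big),$$

and (4.5) follows.

*Proof of (4.6).* The claim is immediate if $\Delta(x)\le4\Delta(y)$. Otherwise put $\delta=\Delta(x)$. By A2 and A3, $L\|x-x^*\|^2\le2\kappa\delta$ and $L\|y-x^*\|^2\le\kappa\delta/2$. Hence $Lr^2\le\frac92\kappa\delta$, and the margin in line 5 is at most $\delta/4$. Rejecting $y$ therefore forces $Z_1+Z_2>\delta/2$.

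Chebyshev's inequality gives $\Pr(Z_1>\delta/4)\le72\kappa D_H/(M\delta)$. For $Z_2$, note that $-\kappa\delta\le U_i\le\kappa\delta/4$ by A1, and that $\mathbb EU_i^2\le12\kappa\delta^2$. Bernstein's inequality gives

$$\Pr(Z_2>\delta/4)\le\exp\Big(-\frac{M\delta^2/16}{24\kappa\delta^2+\frac23\cdot\frac54\kappa\delta\cdot\frac\delta4}\Big)\le e^{-M/(400\kappa)}\le e^{-N/\kappa}.$$

Add the two probabilities and multiply by $\delta$. ∎

#### 4.5.2. Proof of Theorem 4.1

Let $\eta=\theta/L$, $\gamma=1-\frac1{2m}$ and $S=\sum_{k=1}^m\gamma^{k-1}\ge m/2$. By Young's inequality and A2,

$$-\langle e,x_k-u\rangle\le\frac{B_w(u,x_k)}{2m\eta}+m\eta\|e\|_*^2 .$$

Lemma 4.7 then gives

$$\mathbb E\Delta(x_k)-\Delta(u)\le\frac{\mathbb E[B_w(u,x_{k-1})-\gamma B_w(u,x_k)]}\eta+16\theta\big(\mathbb EQ(x_{k-1})+W\big)+m\eta\|e\|_*^2 .$$

Multiply by $\gamma^{k-1}/S$ and sum over $k$. The Bregman terms telescope, and

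$$\sum_{k=1}^m\gamma^{k-1}Q(x_{k-1})\le Q(z)+\sum_{k=1}^m\gamma^{k-1}\Delta(x_k).$$

By Jensen's inequality,

$$(1-16\theta)\,\mathbb E\Delta(z^+)\le\Big[\Delta(u)+\frac{2LB_w(u,z)}{\theta m}+\frac{32\theta}mQ(z)\Big]+16\theta W+\frac{\theta m}L\|e\|_*^2 .$$

We use two comparison points. For $u=z$, a device from last-iterate analysis [20], the bracket is at most $(1+32\theta)\Delta(z)$. For $u=x^*$, (2.1) bounds it by $(1+32\theta)\cdot2LV(z)/(\theta m)$. Finally, $(1+32\theta)/(1-16\theta)\le(1+32\theta)^2\le e^{64\theta}$. ∎

#### 4.5.3. Remaining proofs

*Proof of Theorem 4.2.* Epoch $j$ has $\theta_j=2^{-8-j}$ and length $m_j=2^{8-j}N$. Put $t_j=\theta_jm_j=4^{-j}N$, and let $\delta_j$ be the expected gap after epoch $j$. Define

$$c_j=16\theta_jW+\frac{t_j}L\|e\|_*^2,\qquad q_j=1\wedge\frac{2\kappa}{t_j}.$$

Theorem 4.1 and (2.1) give

$$\delta_0\le e^{64\theta_0}\big(2LV(z)/N+c_0\big),\qquad\delta_j\le e^{64\theta_j}(q_j\delta_{j-1}+c_j)\quad(j\ge1).$$

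Since $\prod_je^{64\theta_j}\le2$,

$$\mathbb E\Delta(z^+)\le\frac{4LV(z)}N+2\sum_jc_j\prod_{l>j}q_l .$$

Let $k$ be the first index with $t_k\le64\kappa$. It exists because the last $t_j$ equals $1/N$. For $1\le l\le k$ we have $t_l>16\kappa$, so $q_l\le1/8$. Also $2c_{j+1}\le c_j\le4c_{j+1}$. Thus the $j$th summand is at most $2^{-|j-k|}c_k$, and the sum is at most $3c_k$. To conclude, note that $t_k\le64t$ and $16\theta_k=\frac1{16}\sqrt{t_k/N}\le\frac12\sqrt{t/N}$. ∎

*Proof of Theorem 4.3.* Let $s=(\kappa\wedge N)/N\le1$ and $A=e^{-N/\kappa}D_x/N+sD_H$. Lemma 4.8 says that $L\,\mathbb EV(z)/N\le A$. By Theorem 4.2,

$$\mathbb E\Delta(\tilde x)\lesssim A+\sqrt s\,D_H .$$

By A2 and Lemma 4.6, the bias in line 4 satisfies $\mathbb E\|e\|_*^2\le16C_GL(\mathbb E\Delta(\tilde x)+D_H)/N$. Apply Theorem 4.2 again, conditionally on $(z,\tilde x,g)$:

$$\mathbb E\Delta(y)\lesssim A+\sqrt s\,\mathbb E\Delta(\tilde x)+s\big(\mathbb E\Delta(\tilde x)+D_H\big)\lesssim A .$$

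For the cautious point, Theorem 4.1 gives $\mathbb E\Delta(x)\lesssim D_x/\tau+\tau D_H/N$.

The sample in line 5 is independent of $(x,y)$, so Lemma 4.9 applies conditionally. Suppose $\kappa>\tau$. Then (4.5), together with $A\le D_x/N+D_H$ and $\tau\le N$, gives $\mathbb E\Delta(\hat x)\lesssim D_x/\tau+\tau D_H/N$.

Suppose instead $\kappa\le\tau$. Then (4.6) gives

$$\mathbb E\Delta(\hat x)\lesssim A+\frac{\kappa D_H}N+e^{-N/\kappa}\Big(\frac{D_x}\tau+D_H\Big).$$

This is $O(\mathcal R_{N,\tau})$, because $\kappa\le\tau\le N$ and $e^{-N/\kappa}\le\kappa/N$. ∎

*Proof of Theorem 4.4.* The iterations of Algorithm 2 up to $N$ cost $O(N)$ in total. It therefore suffices to show, for each $k$, that every iteration with $N\ge CT_k$ has expected error at most $\epsilon$, for a suitable constant $C$.

Since $\kappa^{-1}e^{-N/\kappa}\le1/N$, we have $\mathcal R_{N,\sqrt N}\le2D/\sqrt N$ for every $\kappa$. This gives $T_1$.

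For $N\ge\kappa^2$, the first branch of (1.3) applies, and it is at most $2^\ell e^{-N/\kappa}\epsilon+\kappa D_H/N$. This gives $T_2$.

Proposition A.2 gives $T_3$ and $T_4$. ∎

## 5. Optimality Among All Algorithms

We now allow any randomized algorithm. It may know $n$, $L$ and its budget, choose indices and query points adaptively, and return any point. The lower bounds already hold in the basic case, to which we restrict attention.

Bounds such as (1.2) depend on $D_x$, $D_H$ and $\epsilon$ only through $D_x/\epsilon$ and $D_H/\epsilon$. The following definition gives the best guarantee of this scale-free kind that an algorithm satisfies. It places no restriction on the algorithm.

**Definition 5.1.** Fix $n$ and $L$. Let $\mathcal P(\kappa,X,Y)$ be the set of pairs consisting of a problem and a number $\epsilon>0$ such that A3 holds with $\mu=L/\kappa$, $D_x\le X\epsilon$ and $D_H\le Y\epsilon$. The *profile* and the *worst-case complexity* of an algorithm are

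$$\mathcal E_N(\kappa,X,Y)=\sup_{\mathcal P(\kappa,X,Y)}\frac{\mathbb E\Delta(\hat x_N)}\epsilon,\qquad T(\kappa,X,Y)=\sup_{\mathcal P(\kappa,X,Y)}\mathcal C(\epsilon).$$

The profile is nondecreasing in each argument and positively homogeneous in $(X,Y)$.

### 5.1. Main results

**Theorem 5.2.** *Let $1\le N\le n/6$. For every algorithm with $\mathcal E_N(4,1,0)\le1/128$, there is a $\tau\in[4,6N]$ such that*

$$\mathcal E_N(\kappa,X,Y)\ge\tfrac1{64}\,\mathcal R_{6N,\tau}(\kappa,X,Y)\qquad\text{for all }\kappa\in[4,\infty]\text{ and }X,Y\ge0 .$$

An algorithm excluded by the hypothesis has $\mathcal E_N\ge X/128$ for all $\kappa\ge4$. Up to a constant, it is no better than returning $x_{\rm in}$, which has profile at most $X/2$.

Every other algorithm is matched by Round$(N',\tau)$, where $N'$ is the least power of two with $N'\ge6N$. Indeed, by Theorem 4.3 this round makes $O(N)$ calls and has profile $O(\mathcal E_N)$ at all $\kappa\ge4$ and all $X,Y$. In the language of decision theory, the rounds form a complete class up to constants.

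**Corollary 5.3.** *Suppose that, for some $K\ge1$, an algorithm satisfies $\mathbb E\Delta(\hat x_N)\le KD/\sqrt N$ on every problem and for all $1\le N\le n/6$. Then, with a universal $c>0$, for all $\kappa\ge4$ and $X,Y\ge0$,*

$$T(\kappa,X,Y)+K^2\ \ge\ \frac c{K^2}\min\Big\{n,\ (X\vee Y)^2,\ \kappa^2+\kappa\lg\frac X\kappa+\kappa Y\Big\}.$$

Thus, below one pass, $T_1\wedge T_2$ is optimal among all methods that keep the rate $T_1$. In particular, the term $\kappa^2$ in (1.2) cannot be removed.

**Remark 5.4.** Lei and Jordan [17, Section 6] conjectured that the optimal complexity without knowledge of $\mu$ is

$$\tilde O\Big(\Big(\sqrt{\tfrac{D_x}\epsilon}+\tfrac{D_H^2}{\epsilon^2}\Big)\wedge\tfrac{\kappa D_H}\epsilon\wedge\Big(n+\sqrt{\tfrac{nD_x}\epsilon}\Big)\wedge(n+\kappa)\Big).$$

It was already known that the sample complexity cannot be accelerated under interpolation [24]. Corollary 5.3 rules out even the much weaker bound

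$$\tilde O\Big(\frac{D^2}{\epsilon^2}\wedge\Big(\kappa+\frac{\kappa D_H}\epsilon\Big)\Big),$$

although each of its two terms is attainable separately (Remark 4.5). To see this, note that the first term gives the hypothesis of the corollary with $K$ polylogarithmic in $n$. At $X=\kappa=\sqrt n$ and $Y=0$, the corollary then requires $\tilde\Omega(n)$ calls, while the second term allows only $\tilde O(\sqrt n)$.

### 5.2. Proofs

After rescaling and translating the variable, take $L=1$ and $x_{\rm in}=0$. All instances below are one-dimensional, and $1\le N\le n/6$. Put

$$a(\kappa)=\mathcal E_N(\kappa,1,0),\qquad b(\kappa)=\mathcal E_N(\kappa,0,1).$$

The first lemma adapts the rare-gradient argument of [4, 6, 14], keeping the condition number fixed.

**Lemma 5.5.** *If $1\le\kappa<\infty$ and $a(\kappa)\le\frac1{32\kappa}$, then $b(\kappa)\ge\frac\kappa{128N}$.*

*Proof.* First let $f_i(x)=(x-1)^2/(2\kappa)$ for all $i$, so that $D_x=1$ and $D_H=0$. The hypothesis gives $\mathbb E(\hat x_N-1)^2\le1/16$. Hence $\hat x_N\ge1/2$ with probability at least $3/4$.

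Let $k=\lfloor n/(4N)\rfloor\ge n/(8N)$. By averaging over sets of $k$ indices, some such set $J$ is touched on this problem with probability at most $kN/n\le1/4$.

Form a second problem by adding $nx/(k\kappa)$ to $f_i$ for each $i\in J$. Its objective is $(x^2+1)/(2\kappa)$. So $x^*=0$, $D_x=0$ and $D_H\le n/(k\kappa^2)\le8N/\kappa^2$.

With the same random seed, the two runs coincide unless $J$ is touched. On the second problem, therefore, $\hat x_N\ge1/2$ with probability at least $1/2$, and the expected error is at least $1/(16\kappa)$. Take $\epsilon=8N/\kappa^2$ in Definition 5.1. ∎

The second lemma is a finite-sum form of the usual lower bound under interpolation; compare [24].

**Lemma 5.6.** *If $4\le\kappa\le n$, then $a(\kappa)\ge\frac1{2\kappa}e^{-6N/\kappa}$.*

*Proof.* Let $k=\lceil n/\kappa\rceil\le2n/\kappa$. Draw a uniform set $J$ of $k$ indices and an independent uniform sign $\sigma$. Set $f_i(x)=\frac12(x-\sigma)^2$ for $i\in J$, and $f_i=0$ otherwise. Then $\Delta(x)\ge(x-\sigma)^2/(2\kappa)$, $D_x=1$ and $D_H=0$.

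Fix the seed of the algorithm and consider its run when all answers are zero. This run touches at most $N$ indices. The set $J$ avoids them with probability at least

$$\Big(1-\frac k{n-N}\Big)^N\ge\Big(1-\frac{12}{5\kappa}\Big)^N\ge e^{-6N/\kappa},$$

where we used $1-p\ge e^{-2p}$ for $0\le p\le3/5$. On this event the output does not depend on $\sigma$, so its error averaged over $\sigma$ is at least $1/(2\kappa)$. After averaging over the seed, some fixed pair $(J,\sigma)$ attains the bound. ∎

*Proof of Theorem 5.2.* Let $I=\{\kappa\in[4,6N]:a(\kappa)\le1/(32\kappa)\}$. By the hypothesis and the monotonicity of $a$, this is an interval containing $4$. Put $\tau=\sup I$. We establish three bounds.

1. For every $\kappa\ge4$, we have $b(\kappa)\ge(\kappa\wedge\tau)/(128N)$. This follows from Lemma 5.5 applied on $I$ and from the monotonicity of $b$.
2. For $4\le\kappa\le\tau$, we have $a(\kappa)\ge e^{-6N/\kappa}/(2\kappa)$. This is Lemma 5.6, which applies because $\tau\le6N\le n$.
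3. For $\kappa>\tau$, we have $a(\kappa)\ge1/(32\tau)$. If $\tau<6N$, let $\kappa'\downarrow\tau$ in $a(\kappa)\ge a(\kappa')>1/(32\kappa')$. If $\tau=6N$, Lemma 5.6 gives $a(\kappa)\ge a(\tau)\ge1/(2e\tau)$.

By monotonicity and homogeneity, $\mathcal E_N(\kappa,X,Y)\ge\frac12(a(\kappa)X+b(\kappa)Y)$, with the convention $\infty\cdot0=0$. Substituting the three bounds completes the proof. ∎

*Proof of Corollary 5.3.* Let $N=T(\kappa,X,Y)\vee\lceil(128K)^2\rceil$. It suffices to bound the minimum in the statement by $O(K^2N)$. This is immediate if $N>n/6$.

Otherwise $\mathcal E_N(4,1,0)\le K/\sqrt N\le1/128$, and Theorem 5.2 supplies a value $\tau$. Evaluating its conclusion at $(\infty,1,0)$ and at $(\infty,0,1)$ gives

$$\frac{\sqrt N}{64K}\le\tau\le384K\sqrt N .$$

Since $N\ge T(\kappa,X,Y)$, we have $\mathcal E_N(\kappa,X,Y)\le1$. Hence $\mathcal R_{6N,\tau}(\kappa,X,Y)\le64$.

If $\kappa>\tau$, this gives $X\vee Y\lesssim K\sqrt N$. If $\kappa\le\tau$, then $\kappa^2\lesssim K^2N$, $\kappa Y\lesssim N$ and $X/\kappa\le64e^{6N/\kappa}$. The last inequality and $\kappa\le6N$ give $\kappa\lg(X/\kappa)\lesssim N$. ∎

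## 6. Conclusions

Below one pass over the data, the design of an almost universal method reduces to the choice of one threshold $\tau$. Problems with $\kappa\le\tau$ can be solved at the best strongly convex rate. On all other problems the best remaining guarantee is that of SGD with stepsize $\tau/(NL)$. Annealed SCSG attains this trade-off and improves each term of the SCSG bound.

Our lower bounds stop at $n/6$ calls and concern scale-free guarantees. Our upper bounds do not cover the non-quadratic envelope functions allowed in [17].

## Appendix A. Budgets of Many Passes

The first subroutine is a mirror-descent form of VRADA [21], and it relies on the variance cancellation of [1]. We include the short proof for our setting.

**Accel$(x,u_0,K)$.** Set $\tilde x=z=x$. For $s=0,\dots,K-1$:

1. Put $u_{s+1}=u_s+\sqrt{u_s}$ and $\alpha=\sqrt{u_s}/u_{s+1}$. Let $v$ be anchored at $(\tilde x,\nabla f(\tilde x))$.
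2. Repeat $n$ times: set $y=(1-\alpha)\tilde x+\alpha z$ and $z'=\mathrm{Step}(z,v(y),\sqrt{u_s}/(5L))$, record $x'=(1-\alpha)\tilde x+\alpha z'$, and replace $z$ by $z'$.
3. Replace $\tilde x$ by the mean of the $n$ recorded points.

Return $\tilde x$.

**Lemma A.1.** *The output satisfies $u_K\,\mathbb E\Delta(\tilde x)\le u_0\Delta(x)+5LV(x)/n$.*

*Proof.* Consider one inner step. Let $h(\cdot)=f(y)+\langle\nabla f(y),\cdot-y\rangle+\psi(\cdot)$ and $\zeta=v(y)-\nabla f(y)$. By A1 and the convexity of $h$,

$$F(x')\le(1-\alpha)h(\tilde x)+\alpha h(z')+\tfrac L2\alpha^2\|z'-z\|^2 .$$

We have $h(\tilde x)=F(\tilde x)-B_f(\tilde x,y)$ and $h(x^*)\le F(x^*)$. Bound $h(z')-h(x^*)$ by (4.2), multiply by $u_{s+1}$, and use $u_{s+1}\alpha^2\le1$. This gives

$$u_{s+1}\Delta(x')\le u_s\Delta(\tilde x)+5L\big(V(z)-V(z')\big)-u_sB_f(\tilde x,y)-2L\|z'-z\|^2-\sqrt{u_s}\langle\zeta,z'-x^*\rangle .$$

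Since $\mathbb E\langle\zeta,z-x^*\rangle=0$, the last two terms have expectation at most $u_s\mathbb E\|\zeta\|_*^2/(8L)$. By (4.3), this is at most $u_sB_f(\tilde x,y)$. Averaging over the $n$ inner steps shows that $\mathbb E[u_s\Delta(\tilde x)+5LV(z)/n]$ does not increase with $s$. ∎

**Passes$(P)$**, for $P=2^p$.

1. Let $x=\mathrm{Step}(x_{\rm in},\nabla f(x_{\rm in}),1/L)$. Replace $x$ by $\mathrm{Accel}(x,1/n,2P)$.
2. Let $N_0$ be the least power of two with $N_0\ge2^8n$. Propose $\mathrm{Anneal}(x,N_0;\text{anchored at }(x,\nabla f(x)))$, $P$ times in succession.
3. For $j=0,\dots,p$, propose $\mathrm{Accel}(x,1,2^j)$, $R_j$ times in succession, where $R_j=\lfloor2^{p-j}/(1+\min\{j,p-j\})^2\rfloor$.

A proposal replaces $x$ only if it lowers $F$, and the final $x$ is returned. Since $\sum_j2^jR_j\le4P$, the cost is $O(nP)$. Restarting over a geometric grid of periods follows [7, 19].

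**Proposition A.2.** *There is a universal $C$ such that Passes$(P)$ has expected error at most $\epsilon$ whenever $nP\ge C(T_3\wedge T_4)$.*

*Proof.* We always have $u_{s+1}\ge\sqrt{u_s}$. When $u_s\ge1/9$, we also have $\sqrt{u_{s+1}}\ge\sqrt{u_s}+1/3$. Since $P\ge\lg\lg n$, line 1 has $u_P\ge n^{-2^{-P}}\ge1/2$ and $u_{2P}\ge P^2/9$.

By (4.4) with $\theta=1$ and $e=\zeta=0$, the first step of line 1 satisfies $\Delta(x)+LV(x)\le D_x/2$. Lemma A.1 then shows that, after line 1,

$$\mathbb E\Delta(x)\le\frac{23D_x}{nP^2}.$$

The later lines never increase the error. This proves the claim for $T_3$.

Now let $nP\ge CT_4$. Then $P\ge5\sqrt{\kappa/n}$, so the expected error after line 1 is at most $D_x/\kappa\le2^\ell\epsilon$. It remains to gain a factor $2^{-\ell}$.

Suppose $\kappa\le n$. Apply Theorem 4.2 with $e=0$ and $W=\Delta(x)$, and use (2.1). Each proposal in line 2 multiplies the expected error by at most

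$$7\sqrt{\kappa/N_0}\le\tfrac12\sqrt{\kappa/n}\le2^{-\lg(n/\kappa)/2}.$$

So $P\ge2\ell/\lg(n/\kappa)$ suffices.

Suppose $\kappa>n$. Let $j$ be the least integer with $4^j\ge108\kappa/n$. By Lemma A.1 and (2.1), each proposal at level $j$ in line 3 multiplies the expected error by at most $9(1+5\kappa/n)4^{-j}\le1/2$. We have $2^j\lesssim\sqrt{\kappa/n}$, so $2^{p-j}\ge c\,C\omega\ell$ for a universal $c>0$. In particular, $j\le p$ when $C$ is large. There are two cases.

- If $\omega=\lg^2(\kappa/n)$, then $1+j\lesssim\lg(\kappa/n)$ gives $2^{p-j}/(1+j)^2\ge2\ell$ for large $C$.
- If $\omega=\lg^2\ell$, then $2^{p-j}/(1+p-j)^2\ge2\ell$ for large $C$.

In both cases $R_j\ge\ell$, which completes the proof. ∎
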